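# How Many Feature Types Does Fine-Tuning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Pan and Lei (2024) classify features by how much their coefficients vary across environments. They propose three types: invariant, approximately shared and environmental. The linear fine-tuning rule they analyze has only two penalty levels. We determine, up to absolute constants, the worst-case ratio between the best excess risk achievable with $K$ types and the Bayes excess risk. Suppose there are $n$ Gaussian target samples, and the total coefficient variance is at most $\kappa\le n^2$ times the noise variance. The ratio is $n\kappa$ for one type, $\kappa^{1/3}$ for two, and $1+(\log\kappa)/K$ for $K\ge3$. Giving approximately shared features their own type therefore reduces a polynomial loss to a logarithmic one. For $\kappa\le n$, the lower bounds hold for every algorithm that treats directions of the same type alike. With no bound on $\kappa$, the ratio is finite exactly when $K\ge4$.

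## 1 Introduction

Pretraining on several environments is often used to sort features into a few classes, which are then treated differently on a new domain. Invariant risk minimization uses two classes (Arjovsky et al., 2019). Zhong et al. (2024) argue that this division is too coarse and introduce *approximately shared* features, whose coefficients vary a little between environments. Their practical method, ProjectionNet, learns three projections.

Their linear theory, however, merges invariant and approximately shared features into one content subspace. It applies one penalty there and another on the complement. This leaves open whether the third class has statistical value, and whether more classes would help. We ask:

*If pretraining returns the best possible division of the features into $K$ types, how far is fine-tuning from optimal?*

**Our contribution.** We give matching upper and lower bounds for every $K$ in the linear model of Zhong et al. with Gaussian inputs. The table shows the order of the worst-case ratio to the Bayes excess risk.

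| Types | $2\le\kappa\le n^2$ | Unbounded $\kappa$ | Unbounded $\kappa$, with $3\le s\le n$ extra samples |
|---|---|---|---|
| $2$ | $\kappa^{1/3}$ | $\infty$ | $n/s$ |
| $3$ | $\log\kappa$ | $\infty$ | $1+\log(n/s)$ |
| $K\ge4$ | $1+(\log\kappa)/K$ | $1+(\log n)/K$ | $1+\log(n/s)/K$ |

The lower bounds allow unlimited source data and arbitrary subspaces. For $\kappa\le n$ they also cover nonlinear and adaptively tuned algorithms. The upper bounds come from explicit groupings and need no eigengap.

### 1.1 Related Works

**Optimal quadratic penalties.** The rule of Zhong et al. is a form of biased regularization (Denevi et al., 2018). For Gaussian tasks, the best penalty matrix is the inverse task covariance. Konobeev et al. (2021) prove matching bounds when that covariance is known. Wu and Xu (2020), Sun et al. (2021) and Jin et al. (2024) study optimal weighting in high dimensions. These penalties can have a separate level for every feature, and they are our benchmark.

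**Grouped penalties.** The closest work is Ignatiadis and Lolas (2020). For a fixed number of prescribed groups, they derive the limiting risk of group ridge regression and tune it optimally. We optimize the groups and compare with the unrestricted Bayes rule. To our knowledge, this ratio has not been determined before.

**Truncation and blockwise shrinkage.** With fixed design, keeping or discarding principal components loses at most a factor of four against ridge regression (Dhillon et al., 2013). Kim et al. (2026) compare principal component regression with monotone spectral filters under random design. Geometric blocking is classical in sequence models (Cavalier and Tsybakov, 2001), and we borrow that idea. Our results show that with random design and an anisotropic Bayes benchmark, two levels can lose a polynomial factor.

**Risk formulas.** Our analysis uses the usual fixed-point equation for ridge regression (Dobriban and Wager, 2018; Cheng and Montanari, 2024). Dereziński et al. (2020) justify its noiseless version when the stable rank exceeds the sample size. We need all spectra, including those at the interpolation threshold, so we prove the required version.

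### 1.2 Notations

We write $[m]=\{1,\dots,m\}$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

## 2 Methodology

### 2.1 Data Generation Process

Each environment draws a coefficient vector $w\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$. It then produces independent samples
$$y=\langle x,w\rangle+z,\qquad x\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,1).$$
Rescaling and whitening reduce any known noise variance and input covariance to this case. There are $E$ source environments with $n_1$ samples each. The target environment has $n\ge3$ samples $(X,\mathbf y)$.

The excess risk is $\mathrm{ER}(\widehat w)=\mathbb E\|\widehat w-w\|^2$, averaged over the target environment and its data. Its minimum is the Bayes risk $B(\Sigma,n)$. We write $L(\Sigma,n)=1+B(\Sigma,n)$ for the corresponding test error.

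### 2.2 Fine-Tuning with $K$ Feature Types

**Source Pretraining:** This stage returns a center $b$ and an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_K$. The subspaces are the *types*. They have projections $P_j$ and dimensions $d_j$, and types of dimension zero are ignored.

**Target Finetuning:** For penalties $\alpha_j\in(0,\infty]$, compute
$$\widehat w=\arg\min_u\ \|\mathbf y-Xu\|^2+\sum_{j=1}^K\alpha_j\|P_j(u-b)\|^2.\tag{1}$$
The linear method of Zhong et al. (2024, Appendix B) has this form with $K=2$. Let $R_K(\Sigma,n)$ be the least excess risk of (1) when the center, types and penalties may depend on $(\mu,\Sigma,n)$.

We also consider a much larger class of algorithms.

**Definition 2.1 ($K$-type learner).** A $K$-type learner is an estimator $\widehat w=b+F(X,\mathbf y-Xb)$ such that $F(XO^\top,\cdot)=OF(X,\cdot)$ for every orthogonal $O$ preserving each $V_j$.

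Examples include (1) with cross-validated penalties, the group lasso, and early-stopped gradient descent from $b$ with one learning rate per type.

## 3 Theoretical Analysis

**Definition 3.1 (Price of $K$ types).** For an integer $s\ge0$, let
$$\Gamma_K^{(s)}(n,\kappa)=\sup\left\{\frac{R_K(\Sigma,n+s)}{B(\Sigma,n)}:\ d\ge1,\ 0<\operatorname{Tr}\Sigma\le\kappa\right\},\qquad \Gamma_K=\Gamma_K^{(0)}.$$

**Theorem 3.2 (Sharp price).** For $2\le\kappa\le n^2$,
$$\Gamma_1(n,\kappa)\asymp n\kappa,\qquad \Gamma_2(n,\kappa)\asymp\kappa^{1/3},\qquad \Gamma_K(n,\kappa)\asymp1+\frac{\log\kappa}{K}\quad(K\ge3).$$

The best version of the two-level rule can thus be improved by a factor of order $\kappa^{1/3}$, and never by more. A third type comes within a logarithmic factor of the Bayes risk. Coming within a constant takes order $\log\kappa$ types. The next result shows that a better target algorithm cannot replace them.

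**Theorem 3.3 (Lower bound for all learners).** Let $2\le\kappa\le n$ and $K\ge1$. There is a $\Sigma$ with $d\le4n$ and $0<\operatorname{Tr}\Sigma\le\kappa$ such that every $K$-type learner, with any center and types, satisfies
$$\mathrm{ER}(\widehat w)\gtrsim\Gamma_K(n,\kappa)\,B(\Sigma,n).$$

**Theorem 3.4 (Unbounded variation).**

(a) $\Gamma_K(n,\infty)=\infty$ for $K\le3$, and $\Gamma_K(n,\infty)\asymp1+(\log n)/K$ for $K\ge4$.

(b) For $3\le s\le n$,
$$\Gamma_2^{(s)}(n,\infty)\asymp\frac ns,\qquad \Gamma_K^{(s)}(n,\infty)\asymp1+\frac{\log(n/s)}K\quad(K\ge3).$$

Part (b) expresses the loss in samples. To come within a constant of the Bayes risk, two types need a constant fraction more target data. For $K\ge3$ types, $\max\{3,\lceil ne^{-K}\rceil\}$ extra samples suffice.

The types can be learned with the source sample sizes that Zhong et al. assume, up to constants.

**Corollary 3.5 (Learned types).** There is an absolute constant $C$ with the following property. Suppose $E,n_1\ge Cd$, $K\ge2$, $\operatorname{Tr}\Sigma\le\kappa$ and $2\le\kappa\le n^2$. A rule of the form (1) can be computed from the source data in polynomial time such that, with probability at least $0.99$,
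$$1+\mathrm{ER}(\widehat w)\lesssim\Gamma_K(n,\kappa)\,L(\Sigma,n).$$

**Remark 3.6 (Comparison with the source guarantee).** With isotropic inputs, the hypotheses of the linear theorem of Zhong et al. force $n\gtrsim d$. Our hard instances have $n<d\le4n$, where the target data alone cannot determine $w$.

## 4 Examples

Let $r$ be a positive integer with $\gamma=n/r\ge e^8$. Both examples satisfy $\operatorname{Tr}\Sigma\le2\gamma^3$. Their lower bounds, proved in Appendix C, survive up to $r$ extra target samples.

**Example 4.1 (Two types square the error).** Let $d=4n$ and $v=\gamma^2/n$. There is one environmental feature of variance $\gamma^3$, and there are $n+2r$ approximately shared features of variance $v$. All other features are invariant. Three types attain the Bayes test error, which is at most $10\gamma$. Every choice of two types has test error $\gtrsim\gamma^2$.

Grouping the approximately shared features with the invariant ones shrinks them too much. Grouping them with the environmental feature makes that feature lose about a $1/\gamma$ fraction of its variance to the kernel of the design. Dividing them between the two types does not avoid the loss.

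**Example 4.2 (Evenly spaced variances).** Let $d=n+2r$ and $\varepsilon=\gamma/r^2$, and let the variances be $\varepsilon,2\varepsilon,\dots,d\varepsilon$. The Bayes test error is at most $8\gamma^2/\log\gamma$. Every choice of $K$ types has test error $\gtrsim\gamma^2/K$.

## 5 Conclusion

Treating approximately shared features as a separate type lowers the worst-case loss of fine-tuning from $\kappa^{1/3}$ to $\log\kappa$, and $K$ types lower it to $1+(\log\kappa)/K$. This supports the three-way taxonomy of Zhong et al. and identifies the limit of their two-level rule. Our results concern linear representations and Gaussian inputs. We have not determined the growth of $\Gamma_2$ and $\Gamma_3$ for all finite $\kappa>n^2$, or whether Theorem 3.3 extends to all $\kappa>n$.

## A Reduction to a scalar equation

Given the types, put $S_j=\operatorname{Tr}(P_j\Sigma)$ and $\bar\Sigma=\sum_j(S_j/d_j)P_j$. A bar marks a quantity computed from $\bar\Sigma$.

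**Lemma A.1 (Averaging).** Among learners with these types that are linear in $\mathbf y-Xb$, the least excess risk is $B(\bar\Sigma,n)$. It is attained by (1) with $b=\mu$ and $\alpha_j=d_j/S_j$. Optimal types can be obtained by cutting the sorted eigenvectors of $\Sigma$ into intervals.

*Proof.* Given $w$, the risk is $(w-b)^\top Q(w-b)+c$ with $Q\succeq0$ and $c\ge0$. Equivariance forces $Q=\sum_jq_jP_j$. Hence $b=\mu$ is best, and the risk is unchanged when $\Sigma$ is replaced by $\bar\Sigma$. Under $\bar\Sigma$, the stated rule is the posterior mean.

The function $B(\cdot,n)$ is rotation invariant and is an infimum of affine functions. It is therefore Schur-concave in the spectrum. Order the types by decreasing $S_j/d_j$. By Ky Fan's inequality, intervals of the same sizes give an averaged spectrum that majorizes that of $\bar\Sigma$. ∎

Define
$$f(t)=\frac1t+\sum_i\frac{\lambda_i}{\lambda_i+t},$$
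which is decreasing and convex. Let $\tau(\nu)$ solve $f(t)=\nu$, and put $\tau=\tau(n)$. Set
$$a_i=\frac{\tau}{\lambda_i+\tau},\qquad M=\sum_{i\le n}a_i=\frac1\tau+\sum_{i>n}(1-a_i),\qquad \omega=\frac{a_n}{\sum_{i<n}a_i}.$$
The two expressions for $M$ agree because $f(\tau)=n$.

**Proposition A.2 (Bayes test error).** For every $\Sigma$:

(i) $(n-1)\,\tau(n+1)\le L(\Sigma,n)\le(n-1)\,\tau(n-9/8)$;

(ii) $L(\Sigma,n)\asymp n\tau\log(e+\omega)$;

(iii) $\omega\le1+8\operatorname{Tr}\Sigma/n^2$.

The proof is in Appendix D. In particular, $L\gtrsim n\tau$ always, and $L\asymp n\tau$ when $\operatorname{Tr}\Sigma\lesssim n^2$.

**Lemma A.3 (Small risks).** We have $B(\Sigma,n)\ge\sum_i\lambda_i/(1+n\lambda_i)$. If $B(\Sigma,n)<1/8$, then $R_2(\Sigma,n)\le5B(\Sigma,n)$.

*Proof.* The first claim is Jensen's inequality for $\mathbb E\operatorname{Tr}(\Sigma^{-1}+X^\top X)^{-1}$, restricted to the range of $\Sigma$.

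Let $m=\#\{i:\lambda_i>1/n\}$ and $T=\sum_{i>m}\lambda_i$. Then $2B\ge m/n+T$, so $m<n/4$ and $T<1/4$. Least squares on the first $m$ eigenvectors, centered at $\mu$, has risk
$$T+\frac{(1+T)m}{n-m-1}\le T+\frac{5m}{2n}\le5B.$$
Now apply Lemma A.1. ∎

Since $R_K$ is nonincreasing in $K$ and $n$, upper bounds for $K\ge2$ reduce to bounding $L(\bar\Sigma,n+s)/L(\Sigma,n)$.

The same ratio gives lower bounds: whenever it is at least one, the ratio of excess risks is at least as large. Also $\Gamma_K^{(s)}\ge1$, as one sees by taking $d=1$ and $\lambda_1\to0$.

## B Upper bounds

### B.1 Two grouping lemmas

In this appendix, types are sets of eigenvectors. Fix $\gamma\ge2$ and put $t=4\gamma\tau$. Call $[m]=\{i:a_i\le1/\gamma\}$ the *head* and the other indices the *tail*. Let
$$U=\sum_{i\le m}a_i,\qquad W=\frac1\tau+\sum_{i>m}(1-a_i).$$
Then $n=m-U+W$ and $U\le m/\gamma$, so $m\le2n$. Write $\bar\lambda_i$ for the mean variance in the type containing $i$. Call $t/(\bar\lambda_i+t)$ the *contribution* of $i$.

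**Lemma B.1.** Suppose no type meets both head and tail, and let $U^*$ be the total contribution of the head. Then
$$n-\bar f(t)\ge U^*-U+\tfrac34W.$$

*Proof.* Tail indices satisfy $\lambda_i/t\le(1-a_i)/4$, and $1/t\le1/(4\tau)$. Therefore
$$\bar f(t)\le m-U^*+\frac{1+\sum_{i>m}\lambda_i}{t}\le m-U^*+\frac W4.\qquad∎$$

**Lemma B.2.** Let $I\subseteq[m]$ and let $J,k\ge1$ be integers. Suppose the numbers $a_i$, $i\in I$, lie within a factor $2^J$ of each other, and $\gamma\ge9\max\{1,J/k\}$. Then some $k$ disjoint subsets of $I$, used as types, contribute at least $6\sum_{i\in I}a_i$.

*Proof.* Divide $I$ into $J$ classes, within each of which $a_i$ varies by at most a factor of two. If the class of $i$ is a type, then $\bar\lambda_i\le2\tau/a_i$. Also $t\le4\tau/a_i$, so $i$ contributes at least $2\gamma a_i/3$. Choose the $\min\{k,J\}$ classes with the largest sums of $a_i$. ∎

### B.2 Proof of the upper bounds in Theorem 3.2

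**One type.** Predicting $\mu$ has risk $\operatorname{Tr}\Sigma$. Lemma A.3 gives $B\ge\operatorname{Tr}\Sigma/(1+n\kappa)$.

For $K\ge2$ we find types with $\bar f(t)\le n$. Then $\bar\tau\le4\gamma\tau$. Since $\operatorname{Tr}\bar\Sigma\le n^2$, Proposition A.2 gives $\bar L\lesssim\gamma L$.

**Two types.** Take $\gamma=2\kappa^{1/3}$ and use the head and the tail. If $U\le3W/4$, Lemma B.1 finishes the proof. Otherwise $1/\tau\le W<4m/(3\gamma)$, so $mt\ge\gamma^2$. The head has mean variance at most $\kappa/m$, and hence
$$U^*\ge m\,\frac{mt}{\kappa+mt}\ge\frac{m\gamma^2}{\kappa+\gamma^2}\ge\frac m\gamma\ge U.$$
Lemma B.1 again gives $\bar f(t)\le n$.

**Three or more types.** Put
$$\delta=\frac1{4+4\kappa},\qquad J=\lceil\log_2(1/\delta)\rceil,\qquad\gamma=9\max\Big\{1,\frac J{K-2}\Big\}.$$
Apply Lemma B.2 to $I=\{i\le m:a_i\ge\delta\}$ with $k=K-2$. Make the rest of the head one type and the tail another. Then $U^*\ge U-2n\delta$.

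Since $n=f(\tau)\le(1+\kappa)/\tau$, we have $2n\delta\le1/(2\tau)\le W/2$. Lemma B.1 gives $\bar f(t)\le n$. ∎

### B.3 Proof of the upper bounds in Theorem 3.4

**Part (b).** For $K=2$, use the head and the tail with $\gamma=4n/s$, so that $U\le s/2$. For $K\ge3$, repeat the last construction with $\delta=s/(4n)$. In both cases Lemma B.1 gives
$$\bar f(t)\le n+s/2\le n+s-9/8.$$
Proposition A.2 now yields $L(\bar\Sigma,n+s)\le2nt\lesssim\gamma L(\Sigma,n)$.

**Part (a).** Let $K\ge4$, $J=\lceil\log_2(4n)\rceil$ and $\gamma=9\max\{1,J/(K-3)\}$. For $1\le j\le m$, the set $\{i\le j:a_i\ge a_j/(4n)\}$ carries at least half of $\sum_{i\le j}a_i$. By Lemma B.2,
$$[j]\text{ splits into }K-2\text{ types contributing at least }3\sum_{i\le j}a_i.\tag{2}$$
This also holds trivially for $j=0$.

Suppose first that $m\notin\{n-1,n\}$. Use (2) with $j=m$, and make the tail one type. If $m\ge n+1$ then $U\ge1$, and if $m\le n-2$ then $W\ge2$. Either way,
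$$n-\bar f(t)\ge2U+\tfrac34W>\tfrac98,$$
so $\bar L\le nt\lesssim\gamma L$.

Now suppose $m\in\{n-1,n\}$. Use (2) with $j=n-1$, and add the types $\{n\}$ and $\{i:i>n\}$. If $m=n$, index $n$ contributes at least $a_n$. Thus $U^*\ge U$ in both cases, and $\bar\tau\le t$. Averaging increases $f$ by concavity, so also $\bar\tau\ge\tau$.

It remains to control $\bar\omega$. From (2),
$$\sum_{i<n}\bar a_i\ge\frac{\bar\tau}{t}\sum_{i<n}\frac t{\bar\lambda_i+t}\ge\frac{3\bar\tau}{t}\cdot\frac M{1+\omega}.$$
We claim that $\bar a_n\le2M$. This is trivial if $M\ge1/2$. Otherwise $\lambda_i\le\tau$ for $i>n$, and
$$\bar a_n\le\bar M\le\frac{1+\sum_{i>n}\lambda_i}{\tau}\le2M.$$
Hence $\bar\omega\le(1+\omega)t/\bar\tau$. Since $t/\bar\tau\ge1$, Proposition A.2(ii) gives
$$\bar L\lesssim n\bar\tau\log\big(e+(1+\omega)t/\bar\tau\big)\lesssim nt\log(e+\omega)\lesssim\gamma L.\qquad∎$$

### B.4 Proof of Corollary 3.5

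Use exactly $\lceil C_0d\rceil$ source environments, where $C_0$ is a large constant and $C$ is large in terms of $C_0$. Let $b$ and $\widehat\Sigma$ be the sample mean and covariance of their least squares estimates.

By Fact E.1, each estimate has the law of $w+h/\chi_{n_1-d+1}$, with $h$ standard Gaussian. With probability at least $0.999$, all the squared denominators lie in $[n_1/2,2n_1]$. Condition on this event and put $\Sigma^+=\Sigma+I/n_1$. The estimates are then i.i.d. with mean $\mu$ and covariance between $\Sigma^+/2$ and $2\Sigma^+$. After centering and whitening, they have bounded sub-Gaussian norm.

Fact E.2 and Markov's inequality show that, with overall probability at least $0.99$,
$$\tfrac14\Sigma^+\preceq\widehat\Sigma\preceq4\Sigma^+,\qquad(b-\mu)(b-\mu)^\top\preceq\Sigma^+.$$
Apply the grouping of Section B.2 to $\widehat\Sigma$, using the trace bound $\max\{2,\operatorname{Tr}\widehat\Sigma\}\lesssim\kappa$. Choose the penalties as in Lemma A.1.

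The second moment of $w-b$ is at most $8\widehat\Sigma$. The risk formula in the proof of Lemma A.1, together with Section B.2, gives
$$1+\mathrm{ER}(\widehat w)\lesssim\Gamma_K(n,\kappa)\,n\tau_{\widehat\Sigma}.$$
Finally, $d\le n_1$ implies $f_{\widehat\Sigma}(8t)\le f_\Sigma(t)$ for all $t>0$. So $n\tau_{\widehat\Sigma}\le8n\tau_\Sigma\lesssim L(\Sigma,n)$. ∎

## C Lower bounds

### C.1 Analysis of the examples

A type of dimension $k$ and trace $S$ adds
$$\psi(k,S)=\Big(\frac1k+\frac tS\Big)^{-1}\ge k-\frac{k^2t}S$$
to $\bar f(t)$. The function $\psi$ increases in both arguments, and $\psi(k,0)=0$.

**Example 4.1.** At $t=10/r$ we have $t/(v+t)\ge5/\gamma$. Therefore
$$f(t)\le r/10+1+(n+2r)-5r\le n-9/8,$$
and Proposition A.2(i) gives $L\le10\gamma$.

Now take any two types with $d_1\le2n\le d_2$, and set $t=v/5$. We claim that
$$\psi(d_1,S_1)+\psi(d_2,S_2)\ge n+r.\tag{3}$$
If $S_2\ge nv/2$, then $\psi(d_2,S_2)\ge10n/9\ge n+r$.

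Otherwise $S_1\ge\gamma^3$. Put $m=\min\{d_1,n+2r\}$ and $j=n+2r-m$. Ky Fan's inequality gives $S_2\ge jv$. Thus $j<n/2$, $d_1>n/2$ and $\psi(d_2,S_2)\ge j$. Moreover,
$$\psi(d_1,S_1)\ge m-\frac{(1.2n)^2v}{5\gamma^3}\ge m-r.$$
This proves (3). Note that only types of dimension greater than $n/2$ were used.

For $s\le r$ we obtain $\bar\tau(n+s)\ge v/5$. Hence $L(\bar\Sigma,n+s)\gtrsim nv=\gamma^2$.

**Example 4.2.** Put $x=8r/\log\gamma\le r$ and $t=\varepsilon x$. Then $1/t\le r/8$, and
$$\sum_{j=1}^d\frac x{j+x}\ge x\log\frac{d+1+x}{1+x}\ge x\log\frac\gamma2\ge4r.$$
Hence $f(t)\le r/8+d-4r\le n-9/8$, which gives $L\le nt=8\gamma^2/\log\gamma$.

For arbitrary types, Ky Fan's inequality gives $S_j\ge\varepsilon d_j^2/2$. Thus $\bar f(t)\ge d-2Kt/\varepsilon$ for all $t>0$. For $s\le r$ it follows that $\bar\tau(n+s)\ge\varepsilon r/(2K)$, so $L(\bar\Sigma,n+s)\gtrsim\gamma^2/K$.

### C.2 Proof of the lower bounds in Theorems 3.2 and 3.4

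For $K\ge2$, use the two examples with the following choices:

- For Theorem 3.2, take $r=\lceil n(2/\kappa)^{1/3}\rceil$. Then $2\gamma^3\le\kappa$ and $\gamma\asymp\kappa^{1/3}$.
- For Theorem 3.4(a) with $K\ge4$, take $r=1$.
- For Theorem 3.4(b), take $r=s$.

If the resulting $\gamma$ is below $e^8$, the claim follows from $\Gamma_K^{(s)}\ge1$.

**One type.** Let $d=2n$ and let $\Sigma$ have the single nonzero eigenvalue $\kappa$. Least squares in that direction gives $B\le1/(n-2)$.

The risk of any one-type learner is unchanged if $w-b$ is rotated uniformly. After this rotation, the component of $w-b$ in $\ker X$ has posterior mean zero. The risk is therefore at least $\frac12\mathbb E\|w-b\|^2\ge\kappa/2$.

**Three types with unbounded trace.** Here constants may depend on $n$. Let $d=n+1$ and take the spectrum
$$(\underbrace{e^\theta,\dots,e^\theta}_{n-2},\ \theta^4,\ \theta^2,\ 0),\qquad\theta\to\infty.$$
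From $1/\tau=M\in[a_n,na_n]$ we get $\tau\asymp\theta$. Also $\omega\le a_n/a_{n-1}\le\theta^2$. Hence $L\lesssim\theta\log\theta$.

By Lemma A.1, it suffices to consider at most three intervals. There are three cases.

1. Indices $n$ and $n+1$ share a type. Then $\bar f(\bar\lambda_{n+1}/n)\ge n$, so $\bar\tau\gtrsim\theta^2$.
2. Index $n+1$ is alone, and $n-1$ and $n$ share a type. Then $1/\bar\tau=\bar M\le n\bar\tau/\bar\lambda_n$ with $\bar\lambda_n\gtrsim\theta^4$. Again $\bar\tau\gtrsim\theta^2$.
3. The types are $[n-1]$, $\{n\}$ and $\{n+1\}$. Then $\bar\tau\asymp\theta$ and $\bar\omega\gtrsim e^\theta/\theta^2$.

In every case $\bar L\gtrsim\theta^2$, so $\Gamma_3(n,\infty)=\infty$. The same follows for $K<3$. ∎

### C.3 Proof of Theorem 3.3

The case $K=1$ was proved above. For the others, we apply the van Trees method (Gill and Levit, 1995; Jupp, 2010) on a product of spheres.

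**Lemma C.1.** Let $d\le4n$. Fix a $K$-type learner and a vector $w$, and put $\rho_j=\|P_j(w-b)\|^2$. Define $\Sigma'=\sum_jv_jP_j$, where
$$v_j=\Big(\frac{d_j}{\rho_j}+\frac n{d_j}\Big)^{-1}$$
if $d_j\ge3$ and $\rho_j>0$, and $v_j=0$ otherwise. Then
$$1+\mathbb E\big[\|\widehat w-w\|^2\mid w\big]\gtrsim L(\Sigma',n).$$

*Proof.* Take $b=0$. By equivariance, we may draw the components $P_jw$ independently and uniformly from their spheres. Reveal and subtract the components with $v_j=0$, and discard these types. By projecting $\widehat w$ onto a ball, we may assume it is bounded.

Condition on $X$ and put $H=X^\top X$. With $u_j=P_jw/\sqrt{\rho_j}$, define
$$\Pi=I-\sum_ju_ju_j^\top,\qquad\nu=\sum_j\frac{(d_j-1)u_j}{\sqrt{\rho_j}},\qquad\Pi_0=\mathbb E\Pi=\sum_j\Big(1-\frac1{d_j}\Big)P_j.$$
Integration by parts on the spheres gives $\mathbb E[\Pi\nabla\varphi]=\mathbb E[\varphi\nu]$. Apply this to $\varphi(w)=(\widehat w_i-w_i)\,p(\mathbf y\mid w)$ and integrate over $\mathbf y$. The result is
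$$\mathbb E[\zeta(\widehat w-w)^\top]=\Pi_0,\qquad\text{where }\zeta=\Pi X^\top(\mathbf y-Xw)-\nu.$$
By the matrix Cauchy–Schwarz inequality, the risk given $X$ is at least $\operatorname{Tr}(\Pi_0\mathcal J^{-1}\Pi_0)$. Here
$$\mathcal J=\mathbb E\zeta\zeta^\top=\mathbb E[\Pi H\Pi]+\sum_j\frac{(d_j-1)^2}{d_j\rho_j}P_j.$$
Independence of the $u_j$ gives
$$\mathbb E[\Pi H\Pi]\preceq\Pi_0H\Pi_0+\sum_j\mathbb E[(u_j^\top Hu_j)u_ju_j^\top].$$
The $j$th summand equals
$$\frac{\operatorname{Tr}(P_jH)P_j+2P_jHP_j}{d_j(d_j+2)}\preceq\frac{3\operatorname{Tr}(P_jH)}{d_j^2}P_j.$$
Since $d_j\ge3$, we conclude that
$$\Pi_0^{-1}\mathcal J\,\Pi_0^{-1}\preceq H+\sum_j\Big(\frac{d_j}{\rho_j}+\frac{7\operatorname{Tr}(P_jH)}{d_j^2}\Big)P_j.$$

Each $\operatorname{Tr}(P_jH)$ is $\chi^2_{nd_j}$. Outside an event of probability at most $4ne^{-2n}$, each is at most $4nd_j$. The last display is then at most $28(H+\Sigma'^{-1})$.

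We also always have $\operatorname{Tr}(H+\Sigma'^{-1})^{-1}\le\operatorname{Tr}\Sigma'\le16n$. So the risk is at least $(B(\Sigma',n)-64n^2e^{-2n})/28$. ∎

Choose $r$ as for Theorem 3.2, so that $\gamma^3\le n$. Every estimator has risk at least $B$. We may therefore assume that $\gamma\ge e^8$ and $K\le\log\gamma$.

**Two types.** Use Example 4.1. By Fact E.3, with probability at least $1/2$ both types satisfy $\rho_j\ge cS_j$, for an absolute $c>0$. A type with $d_j>n/2$ has $d_j^2/n\ge n/4\ge S_j/8$. For such a type,
$$\operatorname{Tr}(P_j\Sigma')=\Big(\frac1{\rho_j}+\frac n{d_j^2}\Big)^{-1}\ge c'S_j.$$
Only these types were used in (3), and $\psi$ depends on $(t,S)$ through $t/S$. Thus $\tau_{\Sigma'}\ge c'v/5$. Lemma C.1 gives $1+\mathrm{ER}(\widehat w)\gtrsim\gamma^2$.

**Three or more types.** Use Example 4.2. Here $r\ge\gamma^2\ge2K$ and $n\le1/\varepsilon$.

Suppose $d_j\ge3$. By Cauchy interlacing, the compression of $\Sigma$ to $V_j$ has $k\ge\max\{3,2d_j/3\}$ eigenvalues of size at least $\varepsilon d_j/3$. So $\rho_j$ stochastically dominates $(\varepsilon d_j/3)\chi_k^2$, whatever the center is. Hence $\mathbb E[d_j^2/\rho_j]\le14/\varepsilon$.

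By Markov's inequality, with probability at least $1/2$,
$$f_{\Sigma'}(t)\ge d-2K-t\sum_{j:\,d_j\ge3}\Big(\frac{d_j^2}{\rho_j}+n\Big)\ge n+r-\frac{29Kt}{\varepsilon}.$$
On this event $\tau_{\Sigma'}\ge\varepsilon r/(29K)$. Lemma C.1 gives $1+\mathrm{ER}(\widehat w)\gtrsim\gamma^2/K$.

Dividing by the Bayes test errors from Section C.1 completes the proof. ∎

## D Proof of Proposition A.2

Let $N=n+1$, and let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. Put
$$A=I_N+\sum_i\lambda_ig_ig_i^\top,\qquad q=g^\top A^{-1}g.$$
The matrix $A$ has the law of the covariance of $N$ labels given their inputs. Hence $L=\mathbb E[1/(A^{-1})_{NN}]$. Rotation invariance and $\mathbb E\|g\|^{-2}=1/(n-1)$ give
$$L=(n-1)\,\mathbb E[1/q].$$
We will use the variational formulas
$$\frac1q=\min_{g^\top v=1}v^\top Av,\qquad q=\min\Big\{\|c_0\|^2+\sum_i\frac{c_i^2}{\lambda_i}:\ c_0+\sum_ic_ig_i=g\Big\},\tag{4}$$
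where $c_0\in\mathbb R^N$ and terms with $\lambda_i=0$ are omitted.

### D.1 Proof of (i)

**Lower bound.** Let $q_i=g_i^\top(A-\lambda_ig_ig_i^\top)^{-1}g_i$. The Sherman–Morrison formula gives
$$N=\operatorname{Tr}A^{-1}+\sum_i\frac{\lambda_iq_i}{1+\lambda_iq_i}.$$
Each $q_i$ stochastically dominates $q$, and $\mathbb E\operatorname{Tr}A^{-1}=\mathbb Eq$. Thus $N\ge\mathbb Ef(1/q)\ge f(\mathbb E[1/q])$.

**Upper bound.** Discard the zero eigenvalues. Replace $I_N$ in $A$ by $k\ge N$ new features of variance $1/k$. The new matrix converges to $A$ almost surely as $k\to\infty$. The new spectrum satisfies $\sum_i\lambda_i/(\lambda_i+t)\le f(t)$. By Fatou's lemma, it suffices to bound $\mathbb E[1/q]$ in this noiseless model.

Let its dimension be $d'$, and put $p=d'-n$. The kernel of $[g_1,\dots,g_{d'},-g]$ is a uniformly random $p$-dimensional subspace. Represent it as the range of a Gaussian matrix with rows $y_1,\dots,y_{d'},h\in\mathbb R^p$. The second formula in (4), without $c_0$, shows that
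$$\frac1q\ \overset{d}{=}\ h^\top\Big(\sum_i\lambda_i^{-1}y_iy_i^\top\Big)^{-1}h.$$

For $\epsilon>0$, set $R=(\epsilon I+\sum_i\lambda_i^{-1}y_iy_i^\top)^{-1}$ and $\eta=\operatorname{Tr}R$. Define
$$\ell_i=\frac{y_i^\top Ry_i}{\lambda_i},\qquad\xi_i=\frac{y_i^\top R^2y_i}{\lambda_i},\qquad u_i=\frac\eta{\lambda_i+\eta}.$$
Differentiating in $y_i$ gives
$$\operatorname{div}(Ry_i)=\eta-\eta\ell_i-\xi_i,\qquad\nabla\eta=-2R^2y_i/\lambda_i.$$
Gaussian integration by parts for the vector field $u_iRy_i$ therefore yields
$$\mathbb E[\eta\ell_i]=\mathbb E\Big[\eta u_i-u_i\xi_i-2u_i(1-u_i)\frac{y_i^\top R^3y_i}{\lambda_i\eta}\Big]\ge\mathbb E\Big[\eta u_i-\frac98\xi_i\Big].$$
The inequality uses $\|R\|\le\eta$ and $u+2u(1-u)\le9/8$.

Sum over $i$, using $\sum_i\ell_i\le p$ and $\sum_i\xi_i\le\eta$. This gives
$$\mathbb E\sum_i\frac{\eta^2}{\lambda_i+\eta}\le\Big(p+\frac98\Big)\mathbb E\eta.$$
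Each summand is convex in $\eta$. Jensen's inequality gives $\sum_i\lambda_i/(\lambda_i+\mathbb E\eta)\ge n-9/8$, so $\mathbb E\eta\le\tau(n-9/8)$. Let $\epsilon\downarrow0$ and use monotone convergence. ∎

### D.2 Proof of (ii)

Write $T_m=1+\sum_{i>m}\lambda_i$ and $H_m=\sum_{i\le m}1/\lambda_i$. The second expression for $M$ gives
$$\tau M\le T_n\le(\lambda_{n+1}+\tau)M.\tag{5}$$

**Cases covered by (i).** Let $V=-\tau f'(\tau)=1/\tau+\sum_ia_i(1-a_i)$. Then $V\ge M/2$. To see this, use the indices $i\le n$ if $a_n\le1/2$, and the remaining terms otherwise. Both $f(\tau)-f(2\tau)$ and $f(\tau/2)-f(\tau)$ are at least $V/2$. So if $M\ge5$, part (i) gives $L\asymp n\tau$. In this case $\omega\le1/4$, and (ii) follows.

Assume from now on that $M<5$. We use the identity
$$n-f(t)=\sum_{i\le n}\frac t{\lambda_i+t}-\Big(\frac1t+\sum_{i>n}\frac{\lambda_i}{\lambda_i+t}\Big).$$

- If $\lambda_{n+1}\ge4\tau$, then $M\ge4/5$ and $n-f(4\tau)\ge\frac52M-M\ge\frac65$. Hence $L\lesssim n\tau$.
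- If $\lambda_n\le\tau/4$, then $M\ge4/5$ and $f(\tau/4)-n\ge\frac52M-M\ge\frac65$. Hence $L\gtrsim n\tau$.

**Upper estimate when $\lambda_{n+1}<4\tau$.** Let $G=[g_1,\dots,g_n]$ and $D=\operatorname{diag}(5Ma_1,\dots,5Ma_n)$, so that $D\preceq25I$. By (4), $1/q$ is concave and increasing in $A$. Averaging over the $g_i$ with $i>n$ and using (5), we get
$$\mathbb E[1/q]\le5M\tau\,\mathbb E[1/q'],\qquad q'=g^\top(I+GD^{-1}G^\top)^{-1}g.$$
Put $\beta=G^\dagger g$. Then $q'=z^2+\rho$, where
$$\rho=\beta^\top\big((G^\top G)^{-1}+D^{-1}\big)^{-1}\beta$$
and $z$ is standard normal, independent of $\rho$. By Cauchy–Schwarz,
$$\frac1\rho\le\frac1{\beta^\top D\beta}+\frac{\beta^\top D(G^\top G)^{-1}D\beta}{(\beta^\top D\beta)^2}.$$
Fact E.1 gives $\mathbb E[(G^\top G)^{-1}\mid\beta]=I+\beta\beta^\top$. Therefore $\mathbb E[1/\rho\mid\beta]\le1+26/(\beta^\top D\beta)$.

We also have $\mathbb E_z[1/(z^2+\rho)]\le\sqrt{\pi/(2\rho)}$ and $\beta\overset d=h/\chi_2$. Writing $p_i=a_i/M$, we obtain
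$$\mathbb E[1/q]\lesssim M\tau+\tau\,\mathbb E\Big(\sum_{i\le n}p_ih_i^2\Big)^{-1/2}.$$
The last expectation equals
$$\frac1{\sqrt{2\pi}}\int_0^\infty x^{-1/2}\prod_{i\le n}(1+p_ix)^{-1/2}\,dx.$$
The $p_i$ sum to one, and the largest is $\omega/(1+\omega)$. Hence $\prod_i(1+p_ix)\ge1+x+x^2/(2+2\omega)$. Splitting the integral at $1$ and $2+2\omega$ bounds it by $4+\log(2+2\omega)$. This proves the upper bound in (ii).

**Two lower estimates.** Let $m\in\{n-1,n\}$ with $\lambda_m>0$, and put $k=N-m$. Let the columns of $Z\in\mathbb R^{N\times k}$ be an orthonormal basis of $\{g_1,\dots,g_m\}^\perp$. Define
$$z=Z^\top g,\qquad z_i=Z^\top g_i,\qquad\Omega=I_k+\sum_{i>m}\lambda_iz_iz_i^\top,\qquad u=z^\top\Omega^{-1}z.$$
In (4), choose $c_0=Z\Omega^{-1}z$ and $c_i=\lambda_iz_i^\top\Omega^{-1}z$ for $i>m$. These terms cost exactly $u$.

The residual lies in the span of $g_1,\dots,g_m$. Given these vectors, $z$ and the $z_i$, it is isotropic Gaussian in that span. Its variance is $1+\sum_{i>m}c_i^2\le1+T_mu$. Fit it exactly with $c_1,\dots,c_m$.

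Suppose $u\le1/T_m$. By Fact E.1, the additional cost is stochastically at most $2\sum_{i\le m}h_i^2/(\lambda_i\chi^2_{k+1})$. This is at most $4H_m$ with probability at least $1/4$. Thus
$$\mathbb E[1/q]\ge\frac14\,\mathbb E\,\frac{\mathbf 1\{u\le1/T_m\}}{u+4H_m}.$$

By Cauchy–Binet, $\det\Omega$ is a nonnegative combination of $1$ and squared Gaussian minors of order at most two. So $\mathbb E(\det\Omega)^2\lesssim(\mathbb E\det\Omega)^2$. By the Paley–Zygmund and Markov inequalities, with probability bounded below we have both $\det\Omega\ge\frac12\mathbb E\det\Omega$ and $\operatorname{Tr}\Omega\lesssim T_m$.

On this event substitute $z=\Omega^{1/2}x$. The Gaussian density of $z$ is bounded below on $\|x\|^2\le1/T_m$. Hence
$$\mathbb E[1/q]\gtrsim\sqrt{\mathbb E\det\Omega}\int_{x\in\mathbb R^k,\ \|x\|^2\le1/T_m}\frac{dx}{\|x\|^2+4H_m}.$$
For $m=n$ we have $\mathbb E\det\Omega=T_n$. For $m=n-1$ we have $\mathbb E\det\Omega=T_{n-1}^2-\sum_{i\ge n}\lambda_i^2\ge T_{n-1}T_n$. The two cases give
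$$\mathbb E[1/q]\gtrsim\min\Big\{\sqrt{T_n/H_n},\ 1/H_n\Big\},\tag{6}$$
$$\mathbb E[1/q]\gtrsim\sqrt{T_{n-1}T_n}\,\log\Big(1+\frac1{4T_{n-1}H_{n-1}}\Big).\tag{7}$$

**Completing the lower bound.** If $\lambda_n>\tau/4$, then $H_n\le5M/\tau$. Now (5), (6) and $M<5$ give $\mathbb E[1/q]\gtrsim\tau$. So $L\gtrsim n\tau$ in all cases, which suffices when $\omega<2$.

Suppose $\omega\ge2$. Then $\sum_{i<n}a_i=a_n/\omega\le1/2$. It follows that $\lambda_{n-1}\ge\tau$ and
$$H_{n-1}\le\frac2{\omega(\lambda_n+\tau)}.$$
Also $a_n\le M\le3a_n/2$, so (5) gives $\tau^2/(\lambda_n+\tau)\le T_n\le3\tau/2$. Since $T_{n-1}=\lambda_n+T_n$,
$$\tfrac34(\lambda_n+\tau)\le T_{n-1}\le\tfrac32(\lambda_n+\tau).$$
Thus $T_{n-1}T_n\ge3\tau^2/4$ and $T_{n-1}H_{n-1}\le3/\omega$. Inequality (7) gives $\mathbb E[1/q]\gtrsim\tau\log(e+\omega)$. ∎

### D.3 Proof of (iii)

We may assume $\omega>1$. Then $1/\tau\le M<2$. By Cauchy–Schwarz,
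$$\omega\le\frac1{\sum_{i<n}a_i}\le\frac{\sum_{i<n}(1+\lambda_i/\tau)}{(n-1)^2}\le1+\frac{8\operatorname{Tr}\Sigma}{n^2}.\qquad∎$$

## E Technical ingredients

**Fact E.1 (Gaussian regression).** Let $G\in\mathbb R^{N\times m}$ and $g\in\mathbb R^N$ be independent and standard Gaussian, with $m<N$. Then $\beta=G^\dagger g$ has the law of $h/\chi_{N-m+1}$, where $h\sim\mathcal N(0,I_m)$ is independent of the denominator. Moreover,
$$\mathbb E[(G^\top G)^{-1}\mid\beta]=\frac{I+\beta\beta^\top}{N-m}.$$

To see this, multiply the Wishart density of $G^\top G$ by the conditional density $\mathcal N(0,(G^\top G)^{-1})$ of $\beta$. The marginal density of $\beta$ is proportional to $(1+\|\beta\|^2)^{-(N+1)/2}$. Given $\beta$, the matrix $G^\top G$ is Wishart with $N+1$ degrees of freedom and scale $(I+\beta\beta^\top)^{-1}$.

**Fact E.2 (Vershynin, 2018, Theorem 4.6.1).** Take at least $C_0d$ independent centered isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm. If $C_0$ is large enough in terms of that bound, their empirical second moment lies between $0.9I$ and $1.1I$ with probability at least $0.999$.

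**Fact E.3 (Small balls).** If a Gaussian vector $\xi$ has any mean and a covariance of trace $S>0$, then $\mathbb P(\|\xi\|^2\le cS)\le\sqrt{ec}$.

This follows from $\mathbb Ee^{-\theta\|\xi\|^2/2}\le(1+\theta S)^{-1/2}$ and Markov's inequality with $\theta=1/(cS)$.
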